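# Cube-Root Regret Bounds for Component-wise Lazy Evaluation in Online Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online methods that, after each sample, change only the variables in the support of its gradient. Togari and Yamashita proved an $\mathcal O(\sqrt T)$ regret bound for one such method when every variable is updated at least once in $K$ iterations, and applied it to L1-regularized logistic regression. Unrestricted methods have logarithmic regret for the logistic loss, so one may hope for a large improvement.

In this paper, we show that the exponent can be lowered to $1/3$ and no further. We assume that the features and the comparator lie in the unit ball of $\mathbb R^n$, that $n\ge3$ and $2\le K\le T$, and that the L1 weight satisfies $\lambda\sqrt n\le1/200$. For fixed $n$, $K$ and $\lambda$, the minimax regret of these methods is then $\Theta(T^{1/3})$, even with randomization and unlimited computation. For $\lambda=0$ it equals $\min\{\sqrt T,(n\min\{n,K\}T)^{1/3}\}$ up to absolute constants. For $\lambda>0$ and $K\le n$, we determine it up to a factor $\mathcal O(\log T)$, and up to absolute constants if $\lambda\sqrt n\le1/\log T$.

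**Keywords:** online optimization; lazy evaluation; regret lower bound; logistic regression

## 1 Introduction

This paper concerns the online version of the problem

$$\min\quad\sum_{t=1}^T\{f_t(x)+r(x)\},\qquad f_t(x)=\log\big(1+\exp(-b_t\langle a_t,x\rangle)\big),\quad r(x)=\lambda\|x\|_1,\tag{1}$$

where $a_t\in\mathbb R^n$, $b_t\in\{+1,-1\}$ and $\lambda\ge0$. Let $I_t$ be the support of $\nabla f_t$. We are interested in the following situation:

(i) The point $x_t$ is fixed before the sample $(a_t,b_t)$ is seen.

(ii) After the sample is seen, only the variables in $I_t$ may change.

(iii) Each variable belongs to $I_t$ at least once in any $K$ consecutive iterations.

Performance is measured by the regret

$$R(T)=\sum_{t=1}^T\{f_t(x_t)+r(x_t)\}-\min_{\|u\|\le1}\sum_{t=1}^T\{f_t(u)+r(u)\}.\tag{2}$$

A lower bound on (2) also holds against unrestricted comparators. An upper bound does so whenever (1) has a solution in the unit ball.

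Togari and Yamashita [10] combined forward-backward splitting [3] with lazy evaluation [6]. Their method, CL-FOBOS, obeys (i) and (ii), and under (iii) its regret is $\mathcal O(\sqrt T)$ for fixed $K$. Their analysis covers general convex losses, while all of their experiments concern (1). The logistic loss is exp-concave on bounded sets, and for $\lambda=0$ the online Newton step has regret $\mathcal O(n\log T)$ [4]. However, a Newton step may change every variable, and so violates (ii).

We ask how much of this improvement is compatible with (ii). Let $V$ be the minimax regret of methods obeying (i) and (ii), and put $\Lambda=\lambda\sqrt n$. For $\|a_t\|\le1$, $n\ge3$, $2\le K\le T$ and $\Lambda\le1/200$, we prove the following.

- If $n$, $K$ and $\lambda$ are fixed, then $V=\Theta(T^{1/3})$.
- If $\lambda=0$, then $V\asymp\min\{\sqrt T,(n\min\{n,K\}T)^{1/3}\}$.
- If $K\le n$ and $\Lambda\le1/\log T$, then $V\asymp\min\{\sqrt{(1+\Lambda^2K)T},(nK(1+\Lambda^2K)T)^{1/3}\}$.

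Thus, logarithmic regret is already impossible with three variables, none of which is ever absent twice in a row. Moreover, for $\lambda=0$ and $K\ge n$, the rate $\sqrt T$ cannot be improved until $T$ reaches the order $n^4$. At that horizon, the online Newton step has regret $\mathcal O(T^{1/4}\log T)$.

For $\lambda=0$, the lower bounds cover every diagonally preconditioned gradient method without projection, including diagonal AdaGrad [2], however the preconditioner is computed. They do not cover methods that refresh the variables in $I_t$ before predicting [7], or that represent a densely changing iterate implicitly [8].

Section 2 defines the class of methods and recalls CL-FOBOS. Section 3 describes a lazy Newton method, whose regret is bounded in Section 4. Section 5 proves the lower bounds, which are the main contribution. Section 6 lists what remains open.

We write $x^{(i)}$ for the $i$th component of $x$, $\|x\|$ for its Euclidean norm, $\|x\|_A^2=\langle x,Ax\rangle$ and $[a]_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We do not try to optimize them.

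The closest earlier result is due to Simchowitz [9]. He showed that, for exp-concave losses, regret plus an explicit charge for Euclidean movement has exponent $1/3$, attained by a heavily regularized online Newton step. Our upper bound borrows this idea, together with the deferred projections and the trace estimate of Wang, Zhao and Zhou [11]. In our problem, movement is free. The new step is to show that logistic samples, and separately the L1 term, can make a lazy method pay for it, at a price that grows with $n$ and $K$. We also use random signs held fixed over blocks, a device familiar from delayed prediction [12]. The polynomial lower bounds of Hazan, Koren and Levy [5] for logistic regression have a different cause, since they need a comparator radius that grows with $T$.

## 2 Preliminaries

In this section, we fix the model and record the first-order bound.

### 2.1 Component-wise Lazy Methods

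The derivative of the logistic loss never vanishes, so $I_t$ is the support of $a_t$ regardless of $x_t$. Let $\tau_t^{(i)}$ be the last iteration $s<t$ with $i\in I_s$, or $0$ if there is none.

**Assumption 1.**

*(i) $\|a_t\|\le1$ for all $t$.*

*(ii) $t-\tau_t^{(i)}\le K$ for all $i$ and all $t\le T$.*

*(iii) $n\ge3$, $2\le K\le T$ and $\Lambda=\lambda\sqrt n\le1/200$.*

Condition (ii) is Assumption 2 (i) of [10]. It is vacuous when $K=T$.

A method is *component-wise lazy* if $x_t$ depends only on the first $t-1$ samples and

$$x_{t+1}^{(i)}=x_t^{(i)}\qquad\text{for all } i\notin I_t.$$

It may know $n,K,T$ and $\lambda$, and its iterates need not be bounded. It may be randomized, provided that its iterates are integrable. We define $V$ as the infimum, over these methods, of the supremum of $\mathrm E\,R(T)$ over fixed sequences satisfying Assumption 1.

The means of the iterates of a randomized lazy method form a deterministic lazy method. By Jensen's inequality, its regret is no larger on any sequence. Hence, it suffices to prove lower bounds for deterministic methods.

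### 2.2 CL-FOBOS

We state the method of [10] with a constant stepsize.

---
**Algorithm 1** CL-FOBOS

**Step 0:** Choose $\eta>0$. Set $x_1=0$ and $t=1$.

**Step 1:** For each $i\in I_t$, compute

$$x_{t+1}^{(i)}=\operatorname{argmin}_y\Big\{\nabla^{(i)}f_t(x_t)\,y+(t-\tau_t^{(i)})\lambda|y|+\frac1{2\eta}(y-x_t^{(i)})^2\Big\}.$$

**Step 2:** Keep the other components, increase $t$ by one, and go to **Step 1**.

---

The next estimate is the usual proximal gradient calculation. We include it because it supplies one branch of the minimax rate.

**Proposition 1.** *Under Assumption 1, Algorithm 1 with $\eta=(2(1+\Lambda^2K)T)^{-1/2}$ satisfies $R(T)\le\sqrt{2(1+\Lambda^2K)T}$.*

*Proof.* Consider an update of one component from $x$ to $x^+$, with partial derivative $g$ and gap $k=t-\tau_t^{(i)}$. Strong convexity of the subproblem gives, for every $u\in\mathbb R$,

$$g(x-u)+k\lambda(|x|-|u|)\le\frac{(x-u)^2-(x^+-u)^2}{2\eta}+(|g|+k\lambda)|x-x^+|-\frac{(x-x^+)^2}{2\eta}.$$

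The last two terms sum to at most $\eta(g^2+k^2\lambda^2)$. For $i\notin I_T$, add a fictitious update with $g=0$ at iteration $T$. Each component is constant during each of its gaps, and its gaps satisfy $\sum k=T$ and $\sum k^2\le KT$. Summing over all updates and using the convexity of $f_t$, we get $R(T)\le1/(2\eta)+\eta(1+\Lambda^2K)T$. □

## 3 Newton Step with Component-wise Lazy Evaluation

Our method runs a slowly moving second-order method in the background, and copies a component of its iterate whenever the sample permits.

To handle $r$ without losing a logarithm, we add one variable. Define

$$\mathcal Z=\{(v,m)\in\mathbb R^n\times\mathbb R\mid m\ge e^{-1/3},\ \|v\|\le m,\ 3m\log m+r(v)\le0\},$$

$$\Phi_t(v,m)=\tfrac13f_t(v/m)-\log m.$$

The set $\mathcal Z$ is closed and convex. Its points have $m\le1$, and so have norm at most $2$. The last constraint gives

$$3\Phi_t(v,m)\ge f_t(v/m)+r(v/m)\qquad\text{on }\mathcal Z.\tag{3}$$

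For $\|u\|\le1$, the point $\hat z=e^{-r(u)/3}(u,1)$ belongs to $\mathcal Z$ and satisfies (3) with equality.

---
**Algorithm 2** Newton Step with Component-wise Lazy Evaluation (CL-Newton)

**Step 0:** Choose $\varepsilon>0$. Set $A_0=\varepsilon I$, $w_1=z_1=(0,1)$, $x_1=y_1=0$ and $t=1$.

**Step 1:** Let $\nu_t$ be the unit vector along $w_t-z_t$, or $0$ if $w_t=z_t$. Set

$$h_t=\nabla\Phi_t(z_t)+[-\langle\nabla\Phi_t(z_t),\nu_t\rangle]_+\,\nu_t.$$

**Step 2:** Set $A_t=A_{t-1}+h_th_t^\top/11$ and $w'=w_t-A_t^{-1}h_t$. If $\|w'\|\le3$, set $w_{t+1}=w'$. Otherwise, let $w_{t+1}$ be the projection of $w'$, in the norm $\|\cdot\|_{A_t}$, onto $\{w\mid\|w\|\le2\}$.

**Step 3:** Let $z_{t+1}=(v,m)$ be the Euclidean projection of $w_{t+1}$ onto $\mathcal Z$, and set $y_{t+1}=v/m$.

**Step 4:** Set $x_{t+1}^{(i)}=y_{t+1}^{(i)}$ for $i\in I_t$, and keep the other components. Increase $t$ by one, and go to **Step 1**.

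---

Steps 1–3 apply the scheme of [11], with Cutkosky's surrogate gradient [1], to the functions $\Phi_t$. They use a full matrix. CL-Newton therefore shows which regret is attainable, but it lacks the low iteration cost of CL-FOBOS.

## 4 Regret Bound of CL-Newton

In this section, we put $L=\sqrt{\min\{n,K\}}+\Lambda K$.

**Theorem 1.** *Under Assumption 1, CL-Newton with $\varepsilon=(nL^2T)^{1/3}$ satisfies*

$$R(T)\le74\,(nL^2T)^{1/3}.$$

We first analyze the background sequence $\{y_t\}$.

**Lemma 1.** *Let $P=\sum_{t=1}^T\|A_t^{-1}h_t\|$. Then $P\le4\sqrt{nT/\varepsilon}$ and $\sum_{t=1}^T\|y_{t+1}-y_t\|\le12P$. Moreover, the regret of $\{y_t\}$ is at most $14\varepsilon+3P$.*

*Proof.* Convexity of $A\mapsto\operatorname{tr}A^{-1}$ gives

$$\tfrac1{11}\|A_t^{-1}h_t\|^2\le\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}.$$

By the Cauchy–Schwarz inequality, $P^2\le11(n+1)T/\varepsilon\le16nT/\varepsilon$.

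Each projection in Step 2 ends a sequence of steps that leads from norm at most $2$ to norm greater than $3$. Hence, there are at most $P$ projections. At each of them $\|w_{t+1}-w_t\|\le5$, so the path of $w_t$ has length at most $6P$. Euclidean projection is nonexpansive, and $(v,m)\mapsto v/m$ is Lipschitz on $\mathcal Z$ with constant $\sqrt2e^{1/3}<2$. This proves the second claim.

The function $\phi(s)=\log(1+e^s)$ satisfies $\phi''/(\phi')^2=e^{-s}>1/3$ on $[-1,1]$. Thus, $e^{-f_t/3}$ is concave on the unit ball, and its perspective $e^{-\Phi_t}$ is concave on $\mathcal Z$. It follows that

$$\Phi_t(z_t)-\Phi_t(\hat z)\le\log\big(1+\langle\nabla\Phi_t(z_t),z_t-\hat z\rangle\big).$$

Since $\langle h_t,\nu_t\rangle\ge0$ and $\langle\nu_t,z_t-\hat z\rangle\ge0$, the inner product here is at most $s_t=\langle h_t,w_t-\hat z\rangle$.

Differentiation gives $\|h_t\|\le\|\nabla\Phi_t(z_t)\|\le e^{1/3}\sqrt{17}/3<2$. Hence, $-1<s_t\le10$, and on this interval $\log(1+s)\le s-s^2/22$. Expanding $\|w'-\hat z\|_{A_t}^2$ and using the projection property, we obtain

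$$s_t-\frac{s_t^2}{22}\le\frac12\|w_t-\hat z\|_{A_{t-1}}^2-\frac12\|w_{t+1}-\hat z\|_{A_t}^2+\frac12\langle h_t,A_t^{-1}h_t\rangle.$$

The right-hand sides sum to at most $9\varepsilon/2+P$. The last claim now follows from (3). □

Next, we bound the effect of copying components late.

**Lemma 2.** *The regret of $\{x_t\}$ exceeds that of $\{y_t\}$ by at most $L\sum_{s=1}^T\|y_{s+1}-y_s\|$.*

*Proof.* Put $\Delta_s=y_{s+1}-y_s$. Since $x_t^{(i)}=y^{(i)}_{\tau_t^{(i)}+1}$, the excess is at most

$$\sum_{t=1}^T\sum_{i=1}^n(|a_t^{(i)}|+\lambda)\sum_{\tau_t^{(i)}<s<t}|\Delta_s^{(i)}|.$$

Fix $s$ and $i$. The iterations $t$ with $\tau_t^{(i)}<s<t$ lie in $\{s+1,\dots,s+K-1\}$, and at most one of them has $a_t^{(i)}\ne0$. Let $\bar a_s^{(i)}$ be the absolute value of that entry, or $0$ if there is none.

The entries of $\bar a_s$ are at most $1$, and they come from fewer than $K$ vectors of norm at most $1$. Therefore, $\|\bar a_s\|^2\le\min\{n,K\}$. The terms involving $\Delta_s$ sum to at most $\|\bar a_s\|\|\Delta_s\|+\lambda K\|\Delta_s\|_1\le L\|\Delta_s\|$. □

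*Proof of Theorem 1.* Since $L\ge1$, the two lemmas give $R(T)\le14\varepsilon+60L\sqrt{nT/\varepsilon}$. Substituting $\varepsilon$ completes the proof. □

## 5 Regret Lower Bounds for Component-wise Lazy Methods

In this section, we prove one lower bound for each of the two terms of $L$.

**Theorem 2.** *Under Assumption 1,*

$$V\ge c\min\Big\{\sqrt T,\ \big(n\min\{n,K,\Lambda^{-2}\}\,T\big)^{1/3}\Big\},$$

*where $\Lambda^{-2}=+\infty$ if $\lambda=0$.*

**Theorem 3.** *Under Assumption 1, with $\bar\Lambda=\min\{\Lambda,1/\log T\}$,*

$$V\ge c\min\Big\{\bar\Lambda\sqrt{KT},\ \big(n\bar\Lambda^2K^2T\big)^{1/3}\Big\}.$$

In both proofs, the variables are grouped in triples, and no sample involves all three members of a triple. A weak random signal rewards moving the three together. A lazy method can do so only by first separating them, and the samples make this separation expensive. The comparator never separates them.

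### 5.1 The Common Construction

Fix a deterministic lazy method. We generate random samples while simulating it. Every outcome is a fixed sequence, so a lower bound on $\mathrm E\,R(T)$ is attained or exceeded on some fixed sequence.

The first lemma allows us to prescribe gradients instead of samples.

**Lemma 3.** *Let $\|\bar u\|\le1$ and $\|g\|\le1/4$. There is a sample $(a,b)$ such that $\|a\|\le1$, $a$ has the same support as $g$, and its loss $f$ satisfies*

$$f(x)-f(u)\ge\langle g,x-u\rangle-2\langle g,u-\bar u\rangle^2\qquad\text{for all }x,u\in\mathbb R^n.$$

*Proof.* Take $b=-1$ and $a=\theta g$. Then $\nabla f(\bar u)=\theta(1+e^{-\theta\langle g,\bar u\rangle})^{-1}g$. The coefficient of $g$ is $0$ at $\theta=0$, and is at least $4/(1+e)>1$ at $\theta=4$. Choose $\theta\in(0,4)$ for which it equals $1$.

Convexity gives $f(x)\ge f(\bar u)+\langle g,x-\bar u\rangle$. Since $\nabla^2f\preceq aa^\top/4$, we also have $f(u)\le f(\bar u)+\langle g,u-\bar u\rangle+2\langle g,u-\bar u\rangle^2$. □

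**Triples.** Put

$$N=\lfloor n/3\rfloor,\qquad\beta=\frac1{4\sqrt N},\qquad\mu=\frac1{10\sqrt N}.$$

Then $n/5\le N\le n/3$ and $\mu\ge10\lambda$. Triple $j\le N$ has *vertices* $1,2,3$, with values

$$X_1=x^{(3j-2)}-\beta,\qquad X_2=x^{(3j-1)}-\beta,\qquad X_3=\beta-\tfrac12x^{(3j)}.$$

We omit $t$ and $j$ when they are clear. The *spread* of the triple is $d=\max_eX_e-\min_eX_e$. The at most two remaining variables are called *spare*.

For $U\in[-\beta,\beta]^N$, let $u(U)$ equal $(\beta+U_j,\beta+U_j,2\beta-2U_j)$ on triple $j$, and zero on the spare variables. Then $\|u(U)\|\le1$. At this point, triple $j$ has $X_1=X_2=X_3=U_j$ and L1 norm $4\beta$. We always apply Lemma 3 with $\bar u=u(0)$.

**Gradients.** At each iteration, a triple is either *idle* or *pressed*. If it is idle, its part of $g_t$ is zero. If it is pressed on the edge $(e,e')$ with *strength* $\alpha$ and *signal* $s$, where $|s|<\alpha$, its part of $g_t$ is the gradient in $x$ of

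$$\pm\alpha(X_e-X_{e'})+sX_{e'}.$$

The sign is chosen to make the first term nonnegative at $x_t$. This part is supported on exactly the two vertices of the edge. Its squared norm is at most $5\alpha^2$, and at most $2\alpha^2$ if $s=0$. Each spare entry of $g_t$ is $\pm1/100$, with $g_t^{(i)}x_t^{(i)}\ge0$. Consequently, $\|g_t\|\le1/4$ whenever the triples contribute at most $6\mu^2N$ to $\|g_t\|^2$.

Let $x_{t,[j]}$ be the restriction of $x_t$ to triple $j$. The *cost* of the triple is

$$\pi_{t,j}=\alpha|X_e-X_{e'}|+sX_{e'}+\lambda(\|x_{t,[j]}\|_1-4\beta),$$

where $\alpha=s=0$ for an idle triple. Its last term satisfies

$$\lambda(\|x_{t,[j]}\|_1-4\beta)\ge\lambda(X_1+X_2-2X_3)\ge-2\lambda d.\tag{4}$$

The spare variables contribute nonnegative terms. Hence, Lemma 3 gives, for every $U$,

$$R(T)\ge\sum_{t,j}\pi_{t,j}-\sum_{t,j}s_{t,j}U_j-2\sum_t\Big(\sum_js_{t,j}U_j\Big)^2.\tag{5}$$

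**Rotation and padding.** Each triple has one marked vertex, its *anchor*, which is initially arbitrary. To *rotate* the triple, we select the edge from the anchor to another vertex whose value is farthest from it. We then make the third vertex the anchor. The selected edge has $|X_e-X_{e'}|\ge d/2$.

To *pad* a triple at an iteration, we rotate it and press the selected edge with strength $\mu$ and no signal. By (4), the cost is at least $(\mu/2-2\lambda)d\ge0$. Any two consecutive padding iterations press all three vertices.

**Signals.** A construction has positive integer parameters $H$ and $J$, and a real parameter $0<\kappa\le H/12$. Define

$$q=\Big\lceil\Big(\frac{12\kappa\sqrt J}{HN}\Big)^{2/3}\Big\rceil,\qquad B=\lfloor J/q\rfloor,\qquad k=qH,\qquad\gamma=\frac{\kappa}{k\sqrt N}.$$

We have $\gamma<\mu$, $q\le\lceil J^{1/3}\rceil\le J$ and $B\ge J/(2q)$. Using $\lceil a\rceil\le2\max\{1,a\}$, we obtain

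$$B\ge\tfrac14J^{2/3},\qquad\kappa\sqrt B\ge\tfrac15\min\big\{\kappa\sqrt J,\ (\kappa^2NHJ)^{1/3}\big\}.\tag{6}$$

The construction begins with $M=qB\le J$ *stages*, divided into $B$ *blocks* of $q$ consecutive stages. Let $\sigma_{\ell,j}$, for $\ell\le B$ and $j\le N$, be independent uniform signs. At a *signal iteration* of block $\ell$, every triple $j$ is pressed with signal $\gamma\sigma_{\ell,j}$. All other signals are zero, and the signs are used nowhere else.

The lengths of the stages and the positions of the signal iterations are determined by finitely many coin tosses, independent of the signs. Let $\omega_\ell$ be the number of signal iterations in block $\ell$.

For the analysis, each triple is given a *level* $Z_{t,j}$, determined by $x_1,\dots,x_t$ and the coins. Let $W$ be the total variation of the levels during the $M$ stages, summed over the triples, and put

$$G=\sum_{t,j}(\pi_{t,j}-s_{t,j}Z_{t,j}).$$

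**Lemma 4.** *Suppose that $\|g_t\|\le1/4$, $\omega_\ell\le k$ and $\mathrm E\,\omega_\ell\ge k/4$ for all $t$ and $\ell$. Then*

$$\mathrm E\,R(T)\ge\mathrm E[G-\gamma kW]+\frac{\kappa\sqrt B}{70}.$$

*Proof.* The sign $\sigma_{\ell,j}$ is independent of the pair consisting of $\omega_\ell$ and the level at the start of block $\ell$. Thus, if every level is replaced by its value at the start of the current block, $\sum s_{t,j}Z_{t,j}$ has mean zero. This replacement changes the sum by at most $\gamma kW$. Hence, $\mathrm E\sum\pi_{t,j}\ge\mathrm E[G-\gamma kW]$.

For the other terms of (5), put $S_j=\sum_\ell\omega_\ell\sigma_{\ell,j}$ and $U_j=-\beta\operatorname{sgn}(S_j)$. Conditionally on the coins, $\mathrm ES_j^2=\|\omega\|^2$ and $\mathrm ES_j^4\le3\|\omega\|^4$. Hölder's inequality then gives $\mathrm E|S_j|\ge\|\omega\|/\sqrt3$. Since $\mathrm E\|\omega\|\ge k\sqrt B/4$,

$$\mathrm E\Big[-\sum_{t,j}s_{t,j}U_j\Big]=\gamma\beta\sum_j\mathrm E|S_j|\ge\frac{\kappa\sqrt B}{16\sqrt3}.$$

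Condition on the coins again. For fixed $\ell$, the variables $\sigma_{\ell,j}\operatorname{sgn}(S_j)$ are independent in $j$, are bounded by $1$, and have a common mean $\zeta_\ell$. Bessel's inequality gives $\sum_\ell\zeta_\ell^2\le1$. The quadratic term subtracted in (5) therefore has conditional mean at most

$$2\gamma^2\beta^2\sum_\ell\omega_\ell(N+N^2\zeta_\ell^2)\le\frac{\kappa^2}{8k}\Big(\frac BN+1\Big)\le\frac{\kappa\sqrt B}{48}.$$

The last step uses $\kappa/k\le1/12$ and $\kappa\sqrt B/k\le\kappa\sqrt J/(q^{3/2}H)\le N/12$. Finally, $1/(16\sqrt3)-1/48>1/70$. □

It remains to design stages in which the cost $G$ covers the movement term $\gamma kW$.

### 5.2 Charging Movement through the Loss

In this subsection, we take

$$H=\min\{N,\lfloor K/2\rfloor,\lfloor(200\Lambda)^{-2}\rfloor\},\qquad J=\lfloor T/H\rfloor-1,\qquad\kappa=\frac{\sqrt H}{240}.$$

Since $T\ge2H$, we have $J\ge T/(3H)$. Partition the triples into $H$ groups, each of size at most $2N/H$.

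At the start of a stage, every triple is rotated, and it keeps the selected edge throughout the stage. A fair coin then chooses one of two types.

- A *sweep* lasts $H$ iterations. At its $h$th iteration, the triples of group $h$ are pressed with strength $\mu\sqrt H$ and no signal. The other triples are idle.
- A *run* consists of signal iterations, in which all triples are pressed with strength $\mu$. After each iteration, the run ends with probability $1/H$. It ends after $H$ iterations at the latest.

Stage $M+1$ is a closing sweep, also preceded by a rotation. After a triple has been pressed in this sweep, it is padded at every remaining iteration. The $M+1$ stages take at most $T$ iterations. The level of a triple is the value of its anchor.

**Lemma 5.** *This construction satisfies Assumption 1 and the hypotheses of Lemma 4. Moreover, $\mathrm E[G-\gamma kW]\ge0$.*

*Proof.* The triples contribute to $\|g_t\|^2$ at most $4\mu^2N$ in an ordinary sweep, $5\mu^2N$ in a run, and $6\mu^2N$ from the closing sweep onward. Thus, $\|g_t\|\le1/4$.

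No vertex is omitted in two consecutive stages. Consider a vertex of group $h$ and a stage in which it is pressed. It is first pressed by the $h$th iteration of that stage, and at most $H-h$ iterations of the stage follow its last press. Its gaps are therefore at most $(H-h)+H+h\le K$. The first padding iteration includes the anchor, so this bound persists afterward.

A run has mean length $H(1-(1-1/H)^H)\ge H/2$. Hence, $\omega_\ell\le k$ and $\mathrm E\,\omega_\ell\ge k/4$.

Let $D_m$ be the sum of the spreads at the start of stage $m$, and put $D=\sum_{m=1}^{M+1}\mathrm ED_m$. We compare three quantities with $D$.

First, a triple cannot change during a sweep before it is pressed. Thus, the terms $\alpha|X_e-X_{e'}|$ of a sweep in stage $m$ sum to at least $\mu\sqrt H D_m/2$. Given the past, each stage is a sweep with probability at least $1/2$. These terms therefore have total mean at least $\mu\sqrt H D/4$.

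Second, we bound the sum of the spreads over all iterations, excluding padded triples. In a sweep $m\le M$, each triple changes at most once, so the sum is at most $H(D_m+D_{m+1})$. In the closing sweep, it is at most $HD_{M+1}$.

For a run in stage $m$, let $Q$ be its length, and let $D'_h$ be the total spread after its $h$th update. This update is made before the coin that may end the run is tossed. Conditionally on the stage being a run, we thus have

$$\mathrm ED_{m+1}=\sum_h\mathrm E[D'_h\mathbf 1_{\{Q=h\}}]\ge\frac1H\sum_h\mathrm E[D'_h\mathbf 1_{\{Q\ge h\}}].$$

The spreads during the run sum to $D_m+\sum_{h<Q}D'_h$. Its conditional mean is therefore at most that of $H(D_m+D_{m+1})$. Over all stages, the mean sum of the spreads is at most $2HD$.

Third, an anchor is not pressed during its stage. A level can thus change only at a rotation, and by at most the spread. Hence, $\mathrm EW\le D$.

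We have $s(X_{e'}-Z)\ge-\gamma d$, and padding costs are nonnegative. Together with (4) and $H\le k$, the three estimates give

$$\mathrm E[G-\gamma kW]\ge D\Big(\frac{\mu\sqrt H}4-2H(2\lambda+\gamma)-\gamma k\Big)\ge D\sqrt{\frac HN}\Big(\frac1{40}-\frac{4\Lambda\sqrt H}{\sqrt3}-\frac1{80}\Big).$$

This is nonnegative because $\Lambda\sqrt H\le1/200$. □

*Proof of Theorem 2.* Lemmas 4 and 5 give $V\ge\kappa\sqrt B/70$. We apply (6), using $\kappa^2\asymp H$, $HJ\asymp T$, $N\asymp n$ and $H\asymp\min\{n,K,\Lambda^{-2}\}$. □

### 5.3 Charging Movement through the Regularizer

The L1 term is paid even while a triple is idle. We use this by freezing a triple in an unfavorable state. The difficulty is that Assumption 1 (ii) forces us to release it, and the method knows the deadline. We handle this with a stopping rule whose threshold grows geometrically.

In this subsection, we take

$$H=\lfloor10^{-8}K\rfloor,\qquad J=\lfloor T/(3H)\rfloor,\qquad\kappa=\frac{H\bar\Lambda}{360},$$

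and we suppose that $\kappa\ge1$. The other case is treated in the proof of Theorem 3. Then $H\ge360\log T$, and hence $p=T^{1/(H-1)}-1$ satisfies $p\le3(\log T)/H$. From $\Lambda/\sqrt5\le\lambda\sqrt N\le1$ and $k\ge H$, we obtain

$$\gamma\le\lambda\le\gamma k,\qquad2\gamma k\le\lambda H,\qquad6\gamma kp\le\mu/2.\tag{7}$$

Let $Y_e$ be the projection of $X_e$ onto $[-\beta,\beta]$. Call vertices $1$ and $2$ the *leaves*, and define

$$Z=\max\{Y_1,Y_2\},\quad\underline Z=\min\{Y_1,Y_2\},\quad\delta=|\underline Z-Y_3|,\quad\rho=Y_1+Y_2-2Y_3.$$

We use $Z$ as the level. Since $\rho=(Z-\underline Z)+2(\underline Z-Y_3)$,

$$0\le Z-\underline Z\le\rho+2\delta,\qquad|Z-Y_3|\le\rho+3\delta.\tag{8}$$

Checking the three ranges of each variable also gives the identity

$$\|x_{[j]}\|_1-4\beta=\rho+|X_1-Y_1|+|X_2-Y_2|+2|X_3-Y_3|.\tag{9}$$

At an *ordinary* iteration, the triple is pressed with strength $\mu$ on the edge $(e,3)$, where $e$ is a leaf with $Y_e=\underline Z$. The other leaf cannot move, so $Z$ cannot decrease. By (8), (9) and $|s|\le\lambda$, the cost satisfies

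$$\pi-sZ\ge\mu\delta-\lambda(|X_3-Y_3|+\rho+3\delta)+\lambda(\rho+|X_3-Y_3|)\ge\frac{\mu\delta}2.\tag{10}$$

Every stage has $3H$ iterations, and each triple follows the rules below separately. Put $\theta_h=(2\beta/T)(1+p)^{h-1}$.

1. Iterations $1,\dots,H$ are ordinary signal iterations.
2. Let $h\ge1$ be the first index such that $\delta\le\theta_h$ at iteration $H+h$. We have $h\le H$, because $\theta_H=2\beta\ge\delta$. Let $\delta_*$ and $\rho_*$ be the values at that iteration.
3. If $\rho_*\le0$, the triple is *refreshed* at iteration $H+h$. If $\rho_*>0$, it is idle at iterations $H+h,\dots,3H-1$, and is refreshed at iteration $3H$. A refresh presses, with strength $\mu$ and no signal, the edge joining vertex $3$ to the leaf that was not pressed at iteration $1$.
4. All other iterations are ordinary and have no signal.

After stage $M$, all triples are padded until iteration $T$.

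**Lemma 6.** *If $\kappa\ge1$, this construction satisfies Assumption 1 and the hypotheses of Lemma 4. Moreover, $G-\gamma kW\ge-\kappa$.*

*Proof.* Every vertex is pressed in every stage, so all gaps are at most $6H\le K$. The triples contribute at most $5\mu^2N$ to $\|g_t\|^2$, and $\omega_\ell=k$.

Fix one triple and one stage. Let $\Sigma$ be the sum of $\delta$ over its ordinary iterations. Each iteration $H+h'$ with $1\le h'<h$ is ordinary and has $\delta>\theta_{h'}$. Therefore,

$$\delta_*\le\theta_h=\theta_1+p\sum_{h'<h}\theta_{h'}\le\theta_1+p\Sigma.\tag{11}$$

The state at the refresh equals the state at iteration $H+h$. The level can decrease only at the refresh. One leaf is not pressed there, so by (8) the decrease is at most

$$F=[\rho_*]_++2\delta_*.$$

By (8) and (9), the refresh costs at least $-2\lambda\delta_*$. If $\rho_*>0$, there are at least $H$ idle iterations, each of cost at least $\lambda\rho_*$. Using (10), and then (7) and (11), we find that the stage contributes to $G$ at least

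$$\frac\mu2\Sigma+\lambda H[\rho_*]_+-2\lambda\delta_*\ \ge\ 6\gamma k(\delta_*-\theta_1)+2\gamma k[\rho_*]_+-2\gamma k\delta_*\ =\ 2\gamma kF-6\gamma k\theta_1.$$

The level stays in $[-\beta,\beta]$. Its total variation is therefore at most $2\beta+2\sum F$, where the sum is over the stages. Since $M\le T/6$, we also have $6M\theta_1\le2\beta$. Each triple thus contributes at least $-4\beta\gamma k$ to $G-\gamma kW$. Finally, $4N\beta\gamma k=\kappa$. □

*Proof of Theorem 3.* If $\kappa<1$, then $\bar\Lambda K\le C$. The asserted bound is then at most a constant times $\min\{\sqrt T,(nT)^{1/3}\}$, and follows from Theorem 2.

If $\kappa\ge1$, then $J\ge3\cdot10^7$, and (6) gives $\sqrt B\ge140$. By Lemmas 4 and 6,

$$V\ge\frac{\kappa\sqrt B}{70}-\kappa\ge\frac{\kappa\sqrt B}{140}.$$

We apply (6) once more, using $H\asymp K$, $HJ\asymp T$ and $\kappa\asymp\bar\Lambda K$. □

### 5.4 The Minimax Regret

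We now combine the upper and lower bounds.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) For fixed $n$, $K$ and $\lambda$, we have $V=\Theta(T^{1/3})$ as $T\to\infty$.*

*(ii) If $\lambda=0$, then $V\asymp\min\{\sqrt T,(n\min\{n,K\}T)^{1/3}\}$.*

*(iii) Suppose that $K\le n$ or $\Lambda^2K\ge1$, and put*

$$\Psi=\min\Big\{\sqrt{(1+\Lambda^2K)T},\ \big(nK(1+\Lambda^2K)T\big)^{1/3}\Big\}.$$

*Then $c\Psi/\log T\le V\le C\Psi$. If in addition $\Lambda\le1/\log T$ or $\Lambda^2K<1$, then $V\asymp\Psi$.*

*Proof.* For the upper bounds, run whichever of Algorithms 1 and 2 has the smaller guarantee. Theorem 2 gives the lower bounds in (i) and (ii).

In (iii), if $\Lambda^2K<1$, then $K\le n$ and $\min\{n,K,\Lambda^{-2}\}=K$, so Theorem 2 gives $V\ge c\Psi$. If $\Lambda^2K\ge1$, we use Theorem 3. In this case $\bar\Lambda\ge\Lambda/\log T$, and $\bar\Lambda=\Lambda$ when $\Lambda\le1/\log T$. □

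The exponent $1/3$ does not depend on the use of dense samples. Apply the construction of Section 5.2 to a single triple, and treat every other variable as spare. Include spare variable $i$ only when $t\equiv i\pmod K$, and scale the spare entries to have total norm at most $1/100$. Their contribution to (5) remains nonnegative. We obtain regret at least $cT^{1/3}$ with $|I_t|\le2+\lceil n/K\rceil$. For $K\ge n$, three nonzero features per sample suffice.

## 6 Conclusion

For logistic regression under Assumption 1, the $\mathcal O(\sqrt T)$ bound of [10] can be improved to $\mathcal O(T^{1/3})$ within the class of component-wise lazy methods, and no smaller exponent is possible. Without regularization, we have also found the dependence on $n$ and $K$ up to absolute constants, and hence the horizon at which the improvement begins.

For $\lambda>0$, two gaps remain. Corollary 1 (iii) may lose a logarithmic factor when $\Lambda>1/\log T$, and it does not cover the range $n<K<\Lambda^{-2}$. We also do not know whether regret $\mathcal O(T^{1/3})$ is attainable with $\mathcal O(|I_t|)$ operations per iteration.

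## References

[1] Cutkosky, A. : *Parameter-free, Dynamic, and Strongly-Adaptive Online Learning*, International Conference on Machine Learning (ICML), 2020.

[2] Duchi, J., Hazan, E., Singer, Y. : *Adaptive Subgradient Methods for Online Learning and Stochastic Optimization*, Journal of Machine Learning Research 12, pp. 2121-2159, 2011.

[3] Duchi, J., Singer, Y. : *Efficient Online and Batch Learning Using Forward Backward Splitting*, Journal of Machine Learning Research 10, pp. 2899-2934, 2009.

[4] Hazan, E., Agarwal, A., Kale, S. : *Logarithmic Regret Algorithms for Online Convex Optimization*, Machine Learning 69, pp. 169-192, 2007.

[5] Hazan, E., Koren, T., Levy, K. Y. : *Logistic Regression: Tight Bounds for Stochastic and Online Optimization*, Conference on Learning Theory (COLT), 2014.

[6] Langford, J., Li, L., Zhang, T. : *Sparse Online Learning via Truncated Gradient*, Journal of Machine Learning Research 10, pp. 777-801, 2009.

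[7] Lipton, Z. C., Elkan, C. : *Efficient Elastic Net Regularization for Sparse Linear Models*, arXiv:1505.06449, 2015.

[8] Luo, H., Agarwal, A., Cesa-Bianchi, N., Langford, J. : *Efficient Second Order Online Learning by Sketching*, arXiv:1602.02202, 2016.

[9] Simchowitz, M. : *Making Non-Stochastic Control (Almost) as Easy as Stochastic*, arXiv:2006.05910, 2020.

[10] Togari, Y., Yamashita, N. : *A Forward-Backward Splitting Method with Component-wise Lazy Evaluation for Online Structured Convex Optimization*, Technical Report 2016-001, Kyoto University, 2016.

[11] Wang, Y.-H., Zhao, P., Zhou, Z.-H. : *A Simple, Optimal and Efficient Algorithm for Online Exp-Concave Optimization*, arXiv:2512.23190, 2025.

[12] Weinberger, M. J., Ordentlich, E. : *On Delayed Prediction of Individual Sequences*, IEEE Transactions on Information Theory 48, pp. 1959-1976, 2002.
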